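\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\ind}{\mathbf{1}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Sensitivity analysis for a control limit:\\ a short proof of asymptotic unbiasedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{ABSTRACT}
For a stopping model of organ transplantation, Ren, Fu, and Marcus proposed a smoothed perturbation analysis (SPA) estimator of the derivative of the expected discounted reward with respect to a control limit. We give a shorter proof that it is asymptotically unbiased. As in their work, the rewards are continuous, the transition density is bounded and continuous in the current state, and the value is differentiable at the control limit. We correct the sign of the estimator and make explicit a regularity condition used in its derivation. This condition holds at almost every control limit and cannot be omitted. The proof starts from an exact formula for the difference between the values of two policies, and it treats finite and infinite horizons together. It also shows that the bias at horizon $n$ is $O(n\lambda^n)$, where $\lambda$ is the discount factor.

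\section{INTRODUCTION}\label{sec:intro}
A patient with a living donor must decide when to undergo transplantation. A natural rule is to wait until a health score first reaches a threshold, called the control limit (Alagoz et al.\ 2004). Tuning this threshold by a gradient method requires the derivative of the expected reward. The reward along a single path is a step function of the threshold, so its derivative is of no use. Smoothed perturbation analysis (SPA) deals with such discontinuities by conditioning (Gong and Ho 1987; Fu and Hu 1997).

Ren, Fu, and Marcus (2023), hereafter RFM, derive an SPA estimator for this problem. Their main result is that it is unbiased over each finite horizon and asymptotically unbiased for the infinite-horizon derivative (their Theorems 4 and 5). Their proof has two stages. The first separates paths according to whether a perturbation changes a decision, conditions on the state preceding the stopping time, and takes limits of the nominal and perturbed rewards. The second bounds the derivative of each expected one-period reward, deduces that the finite-horizon derivatives converge uniformly, and applies a theorem on differentiating a limit.

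Other work addresses related derivatives. Heidergott and Peng (2023) give differentiability conditions and unbiased estimators for Markov chains stopped on entering a parameter-dependent set. Ren and Fu (2025) handle discontinuous performances by the Leibniz rule when the densities are continuously differentiable. Ni\~no-Mora (2020) studies discounted rewards as functions of a threshold for restless bandits. Closest to our argument is Theorem 1 of Nakhleh and Hou (2022), which writes a threshold derivative as an occupation density times a difference of action values. They take a uniformly distributed initial state and repeatedly differentiate the Bellman equation, which presupposes differentiable action values. They do not consider the SPA estimator.

In this paper, we subtract the Bellman equations of two policies before taking any limit. This gives the classical performance difference formula (Kakade and Langford 2002; Cao 2007), whose use for computing derivatives is also well established. We prove the case that we need. Our contribution is to show that this formula, with one cancellation, replaces both stages of RFM's proof. It involves only continuation values of the \emph{nominal} policy, so there is no perturbed continuation to analyze. Its difference quotient is dominated by a geometric series, so the infinite horizon needs no separate differentiation argument.

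The statement in RFM needs two corrections, whichever proof is used. First, their displayed estimator has the wrong sign. We use the sign obtained in the last display of their proof of Theorem 4. Second, their derivation uses the fact that averages of the transition density over $[\theta,t]$ tend to its value at the control limit $\theta$ as $t\downarrow\theta$. This does not follow from their assumptions at every $\theta$, so we state it, in the form in which they use it, as Definition~\ref{def:reg}. We add no other hypothesis.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:control} compares two control limit policies. Section~\ref{sec:spa} proves the theorem and shows that its conclusions hold at almost every control limit under the assumptions on the rewards and the density alone. Section~\ref{sec:example} shows by example that both corrections are needed, and Section~\ref{sec:summary} concludes.

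\section{PROBLEM SETTING}\label{sec:model}
Let $\N=\{0,1,2,\dots\}$. The \emph{health state} of a patient who keeps waiting is a Markov chain $(h_k)_{k\in\N}$ on $[0,H]$ with a fixed initial state $h_0$. In state $x$, the patient may \emph{wait} and receive $c(x)$, or \emph{transplant}, receive $r(x)$, and receive nothing afterwards. Rewards are discounted by a factor $\lambda\in(0,1)$. We let the chain run forever whatever the decisions are, so that all policies are evaluated on the same path.

\begin{assumption}\label{as:reward}
The rewards $c,r:[0,H]\to[0,\infty)$ are continuous.
\end{assumption}

\begin{assumption}\label{as:density}
The chain has a transition density $f(y|x)$, bounded by a constant $M$, and $x\mapsto f(y|x)$ is continuous for each $y$.
\end{assumption}

RFM also take $c$ and $r$ to be nonincreasing and to vanish on an absorbing interval $[H_D,H]$ that represents death. Our proof does not need these properties. We write
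\[
\HH u(x)=\int_0^H u(y)f(y|x)\,dy,
\qquad
K=\frac{\max_x\max\{c(x),r(x)\}}{1-\lambda}.
\]

\section{CONTROL LIMIT POLICIES}\label{sec:control}
The policy with \emph{control limit} $t$ transplants at time $\tau_t=\inf\{k\in\N: h_k\ge t\}$, where $\inf\emptyset=\infty$. Its reward up to a horizon $n\in\N\cup\{\infty\}$ is
\[
v_n(t)=\sum_{k=0}^n\lambda^k\bigl(c(h_k)\ind\{k<\tau_t\}+r(h_k)\ind\{k=\tau_t\}\bigr).
\]
Let $V_n^t(x)\in[0,K]$ be the mean of $v_n(t)$ when the chain starts at $x$. Put $V_n(t)=V_n^t(h_0)$ and $V(t)=V_\infty(t)$. We use the conventions $V_{-1}^t=0$ and $\infty-k=\infty$.

Fix a nominal control limit $\theta\in(0,H)$. The \emph{advantage} of waiting once and then following the nominal policy, over transplanting now, is the function
\[
A_n=c+\lambda\HH V_{n-1}^\theta-r .
\]
It is continuous, by Assumptions~\ref{as:reward} and~\ref{as:density} and bounded convergence. Both $c+\lambda\HH V_{n-1}^\theta$ and $r$ take values in $[0,K]$, and $0\le V_\infty^\theta-V_{n-1}^\theta\le K\lambda^n$ for finite $n$. Hence
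\begin{equation}\label{eq:bounds}
|A_n|\le K\quad(n\le\infty),
\qquad
|A_\infty-A_n|\le K\lambda^{n+1}\quad(n<\infty).
\end{equation}

\begin{lemma}\label{lem:diff}
Under Assumptions~\ref{as:reward} and~\ref{as:density}, if $\theta,t\in(h_0,H)$ and $n\in\N\cup\{\infty\}$, then
\begin{equation}\label{eq:diff}
V_n(t)-V_n(\theta)=\sum_{k=1}^n\lambda^k\,
\E\left(\ind\{\tau_t\ge k\}\int_\theta^t A_{n-k}(y)f(y|h_{k-1})\,dy\right).
\end{equation}
\end{lemma}

\begin{proof}
Let $I_t$ be the indicator of $[0,t)$, and let $\Delta_n=V_n^t-V_n^\theta$. Conditioning on the first transition gives $V_n^t=r+I_t\,(c+\lambda\HH V_{n-1}^t-r)$. Subtracting the same equation for $\theta$, we get
\[
\Delta_n=(I_t-I_\theta)A_n+\lambda I_t\,\HH\Delta_{n-1}.
\]
Iterate this relation. For finite $n$ the iteration ends at $\Delta_{-1}=0$, and for $n=\infty$ the remainder after $m$ steps is at most $K\lambda^m$ in absolute value. Since $I_t(h_0)\cdots I_t(h_{k-1})=\ind\{\tau_t\ge k\}$, we obtain
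\[
\Delta_n(h_0)=\sum_{k=0}^n\lambda^k\,
\E\bigl(\ind\{\tau_t\ge k\}\,(I_t-I_\theta)(h_k)\,A_{n-k}(h_k)\bigr).
\]
The term $k=0$ vanishes because $h_0<\min\{\theta,t\}$. In each other term, integrate out $h_k$ given $h_0,\dots,h_{k-1}$.
\end{proof}

Lemma~\ref{lem:diff} says that raising the control limit earns the nominal advantage each time the patient waits in a state between the two limits.

\begin{remark}
We do not need a control limit policy to be optimal, which is the subject of RFM's Theorem 3. Under its stated hypotheses, that theorem is immediate. Their Assumption 5 implies $r(0)\le(1+\lambda)r(x)$ whenever $r(x)>0$. If $r(0)>0$, letting $x$ increase to the first zero of the continuous function $r$ gives a contradiction. Thus their nonincreasing $r$ is identically zero, and the control limit $H_D$ is optimal.
\end{remark}

\section{SMOOTHED PERTURBATION ANALYSIS (SPA) ESTIMATOR}\label{sec:spa}
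Write $\tau=\tau_\theta$, and let $q(x)=\int_\theta^H f(y|x)\,dy$ be the probability of moving from $x$ into $[\theta,H]$. If $\tau$ is finite and $1\le\tau\le n$, the SPA estimator is
\begin{equation}\label{eq:spa}
D_n=\frac{f(\theta|h_{\tau-1})}{q(h_{\tau-1})}\;\lambda^\tau A_{n-\tau}(\theta).
\end{equation}
Otherwise $D_n=0$. The factor $\lambda^\tau A_{n-\tau}(\theta)$ equals $\lambda^\tau(c(\theta)-r(\theta))$ plus the expected discounted reward in periods $\tau+1,\dots,n$ after waiting in state $\theta$ at time $\tau$. Thus \eqref{eq:spa} is RFM's estimator with the sign corrected. They write $M(n)$ for $\tau$, and $h_{M(n)}=\theta^-$ for waiting in state $\theta$.

RFM obtain the first factor of \eqref{eq:spa} from the following limit.

\begin{definition}\label{def:reg}
The control limit $\theta$ is \emph{regular} if the relation
\begin{equation}\label{eq:reg}
\lim_{t\downarrow\theta}\frac1{t-\theta}\int_\theta^t f(y|x)\,dy=f(\theta|x)
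\end{equation}
holds at $x=h_{\tau-1}$ almost surely (a.s.) on $\{1\le\tau<\infty\}$.
\end{definition}

The next result contains Theorems 4 and 5 of RFM, corrected as described in Section~\ref{sec:intro}. Differentiability of $V$ is a standing assumption there.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:reward} and~\ref{as:density}, let $\theta\in(0,H)$ be regular.
\begin{itemize}
\item[(a)] For each $n\in\N\cup\{\infty\}$, we have $\E D_n=V_n'(\theta)$ whenever this derivative exists. If $\theta\ne h_0$, the right derivative always exists and equals $\E D_n$.
\item[(b)] If $V$ is differentiable at $\theta$, then $\E D_n\to V'(\theta)$ as $n\to\infty$. More precisely, for $n\in\N$,
\[
|\E D_n-V'(\theta)|\le KM\left(n+\frac1{1-\lambda}\right)\lambda^{n+1}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
If $\theta\le h_0$, all claims hold because $D_n=0$ and $V_n$ is constant on $[0,h_0]$. So let $\theta>h_0$.

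For $k\ge1$, put $C_k=\{\tau\ge k,\ q(h_{k-1})>0\}$. The Markov property gives
\begin{equation}\label{eq:stop}
\PP(\tau=k\mid h_0,\dots,h_{k-1})=\ind_{C_k}\,q(h_{k-1}).
\end{equation}
Hence the denominator in \eqref{eq:spa} is a.s.\ positive, and it cancels when we take the expectation on $\{\tau=k\}$. Summing over $k$ yields
\begin{equation}\label{eq:mean}
\E D_n=\sum_{k=1}^n\lambda^kA_{n-k}(\theta)\,\E\bigl(\ind_{C_k}f(\theta|h_{k-1})\bigr).
\end{equation}
The summation is justified because the same calculation gives $\E|D_n|\le\sum_{k\ge1}KM\lambda^k<\infty$.

By Lemma~\ref{lem:diff}, the difference quotient $(V_n(t)-V_n(\theta))/(t-\theta)$ equals $\sum_{k=1}^n\lambda^k\,\E Z_k(t)$, where
\[
Z_k(t)=\frac{\ind\{\tau_t\ge k\}}{t-\theta}\int_\theta^tA_{n-k}(y)f(y|h_{k-1})\,dy,
\qquad |Z_k(t)|\le KM .
\]
Let $t\downarrow\theta$. Almost surely none of $h_0,\dots,h_{k-1}$ equals $\theta$, so the indicator eventually equals $\ind\{\tau\ge k\}$. The integral vanishes if $q(h_{k-1})=0$. On $C_k$, relation \eqref{eq:reg} holds a.s.\ at $x=h_{k-1}$, since otherwise, by \eqref{eq:stop}, it would fail with positive probability on $\{\tau=k\}$. As $A_{n-k}$ is continuous, it follows that
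\begin{equation}\label{eq:limit}
Z_k(t)\to\ind_{C_k}\,A_{n-k}(\theta)f(\theta|h_{k-1})\quad\text{a.s.}
\end{equation}
By dominated convergence, with the summable bound $KM\lambda^k$, the difference quotient tends to \eqref{eq:mean}. This proves (a).

For (b), we have $V'(\theta)=\E D_\infty$ by (a). By \eqref{eq:mean} and \eqref{eq:bounds},
\[
|\E D_n-\E D_\infty|
\le\sum_{k=1}^n\lambda^kKM\lambda^{n-k+1}+\sum_{k>n}\lambda^kKM
=KM\left(n+\frac1{1-\lambda}\right)\lambda^{n+1}.\qedhere
\]
\end{proof}

This completes the proof of the main result. We next show that regularity and differentiability are automatic outside a null set of control limits.

\begin{proposition}\label{prop:ae}
Under Assumptions~\ref{as:reward} and~\ref{as:density}, Lebesgue-almost every $\theta\in(0,H)$ is regular and is a point of differentiability of every $V_n$, $n\in\N\cup\{\infty\}$. The same is true of each $\theta\in(0,H)\setminus\{h_0\}$ at which all the functions $f(\cdot|x)$ are continuous.
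\end{proposition}

\begin{proof}
In both cases, a.s.\ relation \eqref{eq:reg} holds as a two-sided limit at $x=h_k$ for all $k$. In the second case this is clear. In the first, Lebesgue's differentiation theorem gives it on each path for almost every $\theta$, and Fubini's theorem exchanges the quantifiers. (The density is jointly measurable, being measurable in $y$ and continuous in $x$.)

Such a $\theta$ is regular. If $\theta<h_0$, then $V_n$ is constant near $\theta$. If $\theta>h_0$, note that \eqref{eq:reg} forces $f(\theta|h_{k-1})=0$ when $q(h_{k-1})=0$. Therefore \eqref{eq:limit} also holds as $t\uparrow\theta$, and dominated convergence shows that the left derivative equals $\E D_n$ too.
\end{proof}

\section{EXAMPLE}\label{sec:example}
Take $H=2$, $H_D=1$, $h_0=0$, $r\equiv0$, and $c(x)=\max\{1-x,0\}$. Let
\[
f(y|x)=\begin{cases}c(x)&0\le y<1,\\ 1-c(x)&1\le y\le2.\end{cases}
\]
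Assumptions~\ref{as:reward} and~\ref{as:density} hold, and the rewards are nonincreasing and vanish on the absorbing interval $[1,2]$, as RFM require. Put $S(t)=\int_0^tc(y)\,dy$. For $t>0$, integration over $h_1,\dots,h_k$ gives $\E(c(h_k)\ind\{k<\tau_t\})=S(t)^k$. Therefore $V$ is differentiable throughout $(0,2)$, with
\[
V(t)=\frac1{1-\lambda S(t)},
\qquad
V'(t)=\frac{\lambda c(t)}{(1-\lambda S(t))^2}.
\]
At $\theta=1/2$ we have $V'(\theta)>0$. This has two consequences.
\begin{itemize}
\item \emph{The sign must be as in \eqref{eq:spa}.} This $\theta$ is regular, so the mean of the estimator displayed in RFM, namely $-D_n$, tends to $-V'(\theta)\ne V'(\theta)$.
\item \emph{Regularity cannot be omitted.} Redefine $f(1/2\,|\,x)=0$ for every $x$. The assumptions still hold, and neither the chain nor $V$ changes. The estimator at $\theta=1/2$, with either sign, is now identically zero.
\end{itemize}

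\section{SUMMARY AND FUTURE RESEARCH}\label{sec:summary}
Under Assumptions~\ref{as:reward} and~\ref{as:density}, the mean of the SPA estimator and the right derivative of the value are the same series \eqref{eq:mean} at every regular control limit $\theta\ne h_0$, for both finite and infinite horizons. This yields the corrected form of RFM's theorem, together with an explicit bound on the bias. The argument concerns only the mean. In the second moment the denominator $q$ cancels only once, so conditions that control the variance remain to be studied. Another direction is to extend the argument to stopping boundaries for multidimensional health states.

\section*{REFERENCES}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}
\newcommand{\refitem}{\par\hangindent=1.5em\hangafter=1\relax}

\refitem Alagoz, O., L.~M. Maillart, A.~J. Schaefer, and M.~S. Roberts. 2004. ``The Optimal Timing of Living-Donor Liver Transplantation''. \emph{Management Science} 50(10):1420--1430.

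\refitem Cao, X.-R. 2007. \emph{Stochastic Learning and Optimization: A Sensitivity-Based Approach}. New York: Springer.

\refitem Fu, M.~C., and J.-Q. Hu. 1997. \emph{Conditional Monte Carlo: Gradient Estimation and Optimization Applications}. Boston: Kluwer Academic.

\refitem Gong, W.-B., and Y.-C. Ho. 1987. ``Smoothed (Conditional) Perturbation Analysis of Discrete Event Dynamical Systems''. \emph{IEEE Transactions on Automatic Control} 32(10):858--866.

\refitem Heidergott, B., and Y. Peng. 2023. ``Gradient Estimation for Smooth Stopping Criteria''. \emph{Advances in Applied Probability} 55(1):29--55.

\refitem Kakade, S., and J. Langford. 2002. ``Approximately Optimal Approximate Reinforcement Learning''. In \emph{Proceedings of the 19th International Conference on Machine Learning}, 267--274.

\refitem Nakhleh, K., and I-H. Hou. 2022. ``DeepTOP: Deep Threshold-Optimal Policy for MDPs and RMABs''. In \emph{Advances in Neural Information Processing Systems} 35. arXiv:2209.08646.

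\refitem Ni\~no-Mora, J. 2020. ``A Verification Theorem for Threshold-Indexability of Real-State Discounted Restless Bandits''. \emph{Mathematics of Operations Research} 45(2):465--496. arXiv:1902.09318.

\refitem Ren, X., and M.~C. Fu. 2025. ``Generalizing the Generalized Likelihood Ratio Method Through a Push-Out Leibniz Integration Approach''. arXiv:2504.19366.

\refitem Ren, X., M.~C. Fu, and S.~I. Marcus. 2023. ``Sensitivity Analysis for Stopping Criteria with Application to Organ Transplantations''. In \emph{Proceedings of the 2023 Winter Simulation Conference}. Posted in April 2026 as arXiv:2604.02227.
\par
\endgroup

\end{document}
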